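# A Short Proof of the Equivalence Theorem for Clusters in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Liao, Chen and Liou define a cluster as a set of data points whose cohesion with itself is nonnegative. Their first main theorem gives ten equivalent forms of this condition, and they prove it by a cycle of ten implications. In this paper, we consider the following question:

<p align="center">Why do these ten statements agree?</p>

The answer is that the uniform distributions on a set, on its complement and on the whole data set lie on one line. Each statement evaluates the same bilinear form on vectors parallel to that line, so each tests the sign of the same number. The theorem then follows from one substitution, for every symmetric distance function and with no auxiliary lemma. We also give short proofs of their $K$-sets and duality theorems, and we show that for each $K\ge3$ the $K$-sets algorithm can return a set that is not a cluster.

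## I. Introduction

Clustering divides a data set into groups of similar points. To prove anything about a clustering method, one must first say what it should produce. This can be done with axioms [1], with an objective function such as that of $K$-means [2], or with a definition of a single cluster [3].

Chang, Liao, Chen and Liou [4] take the last route. They turn a metric into a *cohesion measure* $\gamma$ and call a set $S$ a cluster when $\gamma(S,S)\ge0$. The result they designate as their first main theorem [4, Theorem 7] expresses this condition in ten ways, through cohesion, average distance and relative distance. Its proof [4, Appendix B] first collects seventeen properties of these three quantities in two facts and two propositions. It then goes around a cycle of ten implications. The sequel [5, Theorem 3] restates six of the ten conditions for semi-metrics and refers to the same argument. We know of no other proof.

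The language we use is classical. Treating a distance matrix as a bilinear form on zero-sum vectors goes back to Schoenberg [6] and underlies multidimensional scaling [7]. Bavaud [8] writes the squared distance between two centroids as this form evaluated on a difference of distributions, and Szalkai [9] uses the same formula for arbitrary distance matrices. Statisticians know the resulting quantity as the *energy distance* [10], [11]. For half the squared Euclidean distance, Chang and Chang [12] identify $\gamma$ with the inner product of the centered data points.

Our contribution is to notice that, in this language, the whole theorem is the familiar fact that the mean of a data set lies between the means of two complementary parts. A metric space has no means, but uniform distributions can stand in for them. It does not matter that the form may be indefinite, since it is only evaluated along one line. The seventeen properties and ten implications are thus replaced by three formulas, read off from the definitions, and one substitution.

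In Section II, we state the equivalence theorem with explicit constants. In Section III, we apply it to the $K$-sets algorithm and answer a question left open in [4, Section IV-B]:

<p align="center">For K ≥ 3, must every set returned by the K-sets algorithm be a cluster?</p>

In Section IV, we treat the duality theorem. Our claim of a simpler proof concerns the equivalence theorem. The proofs for Sections III and IV are shorter than those in [4], but they adapt known arguments, which we identify there. Table I collects the notation.

**Table I. List of notations**

| Symbol | Meaning |
|---|---|
| $\Omega$, $n$ | The data set and its size |
| $\bar d(A,B)$ | Average distance, see (1) |
| $E(A,B)$ | Energy, see (2) |
| $\mathrm{RD}(A\Vert B)$ | Relative distance, see Definition 1 |
| $\gamma(A,B)$ | Cohesion measure, see Definition 2 |
| $u_A$ | The uniform probability vector on $A$ |
| $\Delta(x,A)$ | Triangular distance, see (4) |
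| $R$ | Normalized modularity, see Section III-A |

## II. Clusters in Metric Spaces

### A. Relative distance and cohesion measure

Let $\Omega$ be a set of $n$ points. As in [4], a *distance measure* is a real function $d$ on $\Omega\times\Omega$ such that, for all $x,y,z$,

- (D1) $d(x,y)\ge0$;
- (D2) $d(x,x)=0$;
- (D3) $d(x,y)=d(y,x)$;
- (D4) $d(x,y)\le d(x,z)+d(z,y)$.

In this section we assume only (D3). For nonempty $A,B\subseteq\Omega$, the *average distance* and the *energy* are

$$\bar d(A,B)=\frac1{|A||B|}\sum_{x\in A}\sum_{y\in B}d(x,y),\tag{1}$$

$$E(A,B)=2\bar d(A,B)-\bar d(A,A)-\bar d(B,B).\tag{2}$$

The next three definitions are those of [4].

**Definition 1 (Relative distance).** For two points, put $\mathrm{RD}(x\Vert y)=d(x,y)-\bar d(\{x\},\Omega)$. For two nonempty sets, $\mathrm{RD}(A\Vert B)$ is the average of $\mathrm{RD}(x\Vert y)$ over $x\in A$ and $y\in B$.

**Definition 2 (Cohesion measure).** For two points, put $\gamma(x,y)=\mathrm{RD}(\Omega\Vert\{y\})-\mathrm{RD}(x\Vert y)$. For two sets, $\gamma(A,B)$ is the sum of $\gamma(x,y)$ over $x\in A$ and $y\in B$.

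### B. Equivalent statements of clusters

**Definition 3 (Cluster).** A *cluster* is a nonempty set $S\subseteq\Omega$ with $\gamma(S,S)\ge0$.

We now state the main theorem, with the ten conditions numbered as in [4, Theorem 7]. It is proved in Appendix A.

**Theorem 4.** *Let $d$ be any symmetric real function on $\Omega\times\Omega$. Suppose that $S\subseteq\Omega$ and $S^c=\Omega\setminus S$ are both nonempty, and put $p=|S|/n$ and $q=|S^c|/n$. In each row below, the left side of the inequality equals $E(S,S^c)$ times the positive factor shown. In particular, the ten statements are equivalent.*

| | Statement | Factor |
|---|---|---|
| (i) | $\gamma(S,S)\ge0$, i.e., $S$ is a cluster | $(npq)^2$ |
| (ii) | $\gamma(S^c,S^c)\ge0$, i.e., $S^c$ is a cluster | $(npq)^2$ |
| (iii) | $-\gamma(S,S^c)\ge0$ | $(npq)^2$ |
| (iv) | $\gamma(S,S)-\gamma(S,S^c)\ge0$ | $2(npq)^2$ |
| (v) | $2\bar d(S,\Omega)-\bar d(\Omega,\Omega)-\bar d(S,S)\ge0$ | $q^2$ |
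| (vi) | $\mathrm{RD}(\Omega\Vert S)-\mathrm{RD}(S\Vert S)\ge0$ | $q^2$ |
| (vii) | $\mathrm{RD}(S^c\Vert S)-\mathrm{RD}(S\Vert S)\ge0$ | $q$ |
| (viii) | $2\bar d(S,S^c)-\bar d(S,S)-\bar d(S^c,S^c)\ge0$ | $1$ |
| (ix) | $\mathrm{RD}(S\Vert S^c)-\mathrm{RD}(\Omega\Vert S^c)\ge0$ | $pq$ |
| (x) | $\mathrm{RD}(S^c\Vert S)-\mathrm{RD}(\Omega\Vert S)\ge0$ | $pq$ |

The theorem comes from the identity

$$u_\Omega=p\,u_S+q\,u_{S^c},\tag{3}$$

where $u_A\in\mathbb R^\Omega$ equals $1/|A|$ on $A$ and $0$ elsewhere. It places $u_{S^c}$, $u_\Omega$ and $u_S$ on a line, at the coordinates $-p$, $0$ and $q$. The factors are computed from these three numbers and the sizes of the sets.

## III. A Partitional Algorithm

### A. Triangular distance

From now on, $d$ satisfies (D1)–(D4). The *normalized modularity* of a partition of $\Omega$ into nonempty sets $S_1,\dots,S_K$ is $R=\sum_k\gamma(S_k,S_k)/|S_k|$.

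**Definition 5 (Triangular distance [4]).** For a point $x$ and a nonempty set $A$, put

$$\Delta(x,A)=\frac1{|A|^2}\sum_{y,z\in A}\big(d(x,y)+d(x,z)-d(y,z)\big).\tag{4}$$

Thus $\Delta(x,A)=E(\{x\},A)$ by (D2), and $\Delta(x,A)\ge0$ by (D3) and (D4).

### B. The $K$-sets algorithm

The algorithm of [4] begins with any partition into $K$ nonempty sets and visits the points one at a time. The visited point is assigned to a set at the least triangular distance from it. As in [4, Appendix E], it moves only if that set is strictly closer than its own. The algorithm stops when no point can move, which is the sense in which its output is a local optimum.

The following is [4, Theorem 14]. It is proved in Appendix B.

**Theorem 6.**

*(i) Every move strictly increases $R$. Hence the algorithm reaches a local optimum after finitely many moves.*

*(ii) Any two distinct output sets $S_i$ and $S_j$ are clusters of the data set $S_i\cup S_j$.*

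The proof uses Hartigan's formula for inserting a point into a set [2], as do [5] and [11]. Those papers also compute the effect of deleting a point. Here row (v) of Theorem 4 supplies that step.

For $K=2$, part (ii) says that both output sets are clusters of $\Omega$. This fails for every larger $K$.

**Example 7 (An output set that is not a cluster).** Let $K\ge3$. Take the geodesic distance of the complete bipartite graph whose sides $S$ and $S^c$ have $3$ and $K-1$ vertices. Start from the partition into $S$ and $K-1$ singletons. For $x\in S$ and $y\in S^c$,

$$\Delta(x,S)=\tfrac43<2=\Delta(x,\{y\}),\qquad \Delta(y,\{y\})=0.$$

So no point moves, and $S$ is returned. However,

$$E(S,S^c)=2-\frac43-\frac{2(K-2)}{K-1}\le-\frac13,$$

and $S$ is not a cluster by Theorem 4.

These graphs are standard examples on which the energy can be negative (see, e.g., [13]). For $K=3$, the cohesion matrix is twice the indefinite matrix displayed for another purpose in [4, Example 20].

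## IV. Duality Between Cohesion and Distance

**Definition 8 (General cohesion measure [4]).** A real function $\beta$ on $\Omega\times\Omega$ is a *cohesion measure* if, for all $x,y,z$,

- (C1) $\beta(x,y)=\beta(y,x)$;
- (C2) $\sum_{v\in\Omega}\beta(x,v)=0$;
- (C3) $\beta(x,x)+\beta(y,z)-\beta(x,y)-\beta(x,z)\ge0$.

For a distance measure $d$ and a cohesion measure $\beta$, define

$$d^*(x,y)=\gamma(x,y)=\bar d(\{x\},\Omega)+\bar d(\{y\},\Omega)-\bar d(\Omega,\Omega)-d(x,y),\tag{5}$$

$$\beta^*(x,y)=\tfrac12\beta(x,x)+\tfrac12\beta(y,y)-\beta(x,y).\tag{6}$$

The next statement combines Lemmas 16 and 17 and Theorem 18 of [4]. It is proved in Appendix C.

**Theorem 9.** *The function $d^*$ is a cohesion measure, and $\beta^*$ is a distance measure. Moreover, $d^{**}=d$ and $\beta^{**}=\beta$.*

Both maps negate their argument and add a function of the form $f(x)+f(y)$. This observation is standard in multidimensional scaling (see the proof of [8, Theorem 2]), and it yields all four assertions.

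## V. Conclusions

We have shown that the ten descriptions of a cluster in [4] are positive multiples of one inequality, because three uniform distributions are collinear. The proof in Appendix A also gives two further observations.

(i) *Asymmetric distances:* Symmetry is used only in (9). Hence the eight statements other than (v) and (viii) remain equivalent for an arbitrary real function $d$.

(ii) *Distances of negative type:* If the distance matrix $D$ satisfies $w^TDw\le0$ for every zero-sum vector $w$, then (8) shows that every nonempty set is a cluster. Euclidean distances have this property [6], [10]. Thus no experiment with Euclidean distances can exhibit the behavior in Example 7.

## Appendix A

**Proof of Theorem 4.** Let $D=(d(x,y))_{x,y\in\Omega}$, so that $\bar d(A,B)=u_A^TDu_B$. Definitions 1 and 2 say that

$$\mathrm{RD}(A\Vert B)=u_A^TD(u_B-u_\Omega),\tag{7}$$

$$\gamma(A,B)=|A||B|\big(\mathrm{RD}(\Omega\Vert B)-\mathrm{RD}(A\Vert B)\big)=-|A||B|\,(u_A-u_\Omega)^TD(u_B-u_\Omega).\tag{8}$$

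Since $D$ is symmetric, (2) says that

$$E(A,B)=-(u_A-u_B)^TD(u_A-u_B).\tag{9}$$

Put $w=u_S-u_{S^c}$ and $e=-w^TDw=E(S,S^c)$. By (3), each $A\in\{S,\Omega,S^c\}$ satisfies

$$u_A=u_\Omega+t_Aw,\qquad\text{where } t_S=q,\quad t_\Omega=0,\quad t_{S^c}=-p.$$

Substituting this into (7)–(9) gives, for all $A,B,C\in\{S,\Omega,S^c\}$,

$$\begin{aligned}
\gamma(A,B)&=|A|t_A\cdot|B|t_B\cdot e,\\
E(A,B)&=(t_A-t_B)^2\,e,\\
\mathrm{RD}(A\Vert B)-\mathrm{RD}(C\Vert B)&=(t_C-t_A)\,t_B\,e.
\end{aligned}$$

The first line gives rows (i)–(iv), since $|S|t_S=npq=-|S^c|t_{S^c}$. The second gives rows (v) and (viii). The third gives rows (vi), (vii), (ix) and (x), with the factors $q\cdot q$, $(q+p)q=q$, $(-q)(-p)$ and $p\cdot q$. ∎

## Appendix B

**Proof of Theorem 6.** (i) Put $W(A)=|A|\,\bar d(A,A)$. By (5),

$$\gamma(A,A)/|A|=|A|\big(2\bar d(A,\Omega)-\bar d(\Omega,\Omega)\big)-W(A).$$

Summing over the partition gives $R=n\bar d(\Omega,\Omega)-\sum_kW(S_k)$.

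Let $|A|=m\ge1$ and $x\notin A$. Put $A^+=A\cup\{x\}$ and $q=m/(m+1)$. Then

$$W(A^+)-W(A)=\frac{m^2\bar d(A,A)+2m\,\bar d(\{x\},A)}{m+1}-m\,\bar d(A,A)=q\,\Delta(x,A).$$

Row (v) of Theorem 4, applied to the subset $\{x\}$ of the data set $A^+$, reads $\Delta(x,A^+)=q^2\Delta(x,A)$. As $\Delta(x,A)\ge0$ and $q^2\le q\le1$, we obtain

$$\Delta(x,A^+)\le W(A^+)-W(A)\le\Delta(x,A).\tag{10}$$

Suppose that $x$ moves from $S_i$ to $S_j$. Then $\Delta(x,S_i)>\Delta(x,S_j)\ge0$, so $S_i\ne\{x\}$. Apply the left inequality of (10) with $A=S_i\setminus\{x\}$ and the right one with $A=S_j$. They show that $R$ increases by at least $\Delta(x,S_i)-\Delta(x,S_j)>0$. There are finitely many partitions, so the algorithm stops.

(ii) When it stops, $\Delta(x,S_j)-\Delta(x,S_i)\ge0$ for every $x\in S_i$. The average of the left side over $x\in S_i$ is $E(S_i,S_j)$. Thus row (viii) of Theorem 4 holds in the data set $S_i\cup S_j$, and so do rows (i) and (ii). ∎

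## Appendix C

**Proof of Theorem 9.** Call a function of the form $f(x)+f(y)$ *additive*. Each of the maps (5) and (6) sends a symmetric function $g$ to an additive function minus $g$, so both preserve symmetry. Clearly $\beta^*$ has zero diagonal, and $d^*$ has zero row sums by (8) with $B=\Omega$.

The expression

$$g(x,x)+g(y,z)-g(x,y)-g(x,z)$$

vanishes when $g$ is additive, so both maps negate it. Its nonnegativity is (C3). For symmetric $g$ with zero diagonal, its nonpositivity is (D4), and the case $y=z$ is (D1). Hence $d^*$ is a cohesion measure and $\beta^*$ is a distance measure.

Finally, $g^{**}-g$ is additive in both cases, say equal to $f(x)+f(y)$. For $g=d$ it has zero diagonal, so $f=0$. For $g=\beta$ it has zero row sums, so $nf(x)+\sum_yf(y)=0$ for every $x$. Summing over $x$ gives $\sum_yf(y)=0$, and again $f=0$. ∎
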